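\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dg}{dg}
\DeclareMathOperator{\Var}{Var}

\title{The Least Eigenvalues Estimator: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the least eigenvalues estimator of \citet{Sassi2023}, designed for network regressions with interacted individual effects, converges at rate $N$ and is asymptotically normal. The estimator is the fixed point of a random map. One derivative of an eigenvector shows that the map contracts, and one exact matrix identity gives its value at the true parameter. No perturbation series or random matrix theorem is used, and the noise only needs a finite variance. In a regression with an intercept, we recover the original limit law of the slopes. For the full coefficient vector, the original bias and covariance need a correction, as does the link between the iteration and its objective function. We prove the corrected statements.
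\end{abstract}

\section*{Introduction}

In a regression on the pairs formed by $N$ agents, unobserved individual effects generally slow ordinary least squares down to the rate $\sqrt N$, although the number of observations is of order $N^2$. \citet{Sassi2023} shows that the rate $N$ can be restored when the effects enter as a product. His estimator drops the dominant eigenvalue of the residual matrix from the least squares criterion, and is computed by iteration. His main result describes one step of this iteration and the limit law of its fixed point. The proof expands the dominant eigenvalue in the manner of \citet{Furedi1981}, then substitutes the eigenvector equation into itself, with separate calculations for centered effects, for non-centered effects, and for an $N$-consistent starting value.\footnote{All comparisons and statement numbers refer to the arXiv paper of April 2023. Of its successor, \citet{Sassi2024}, we could consult only part of the abstract. It may already contain some of the corrections made here, and we claim no priority for them.}

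The same criterion is standard for panels with interactive fixed effects. \citet{Bai2009} studies it by expanding the estimated factors. \citet{MW2015,MW2017} expand the criterion in a perturbation series and bound the tail of the series, which requires a rate for the spectral norm of the noise that two moments do not deliver. Iterations from a preliminary estimator are analyzed by \citet{MW2018} and \citet{Jiang2021}. Our covariance matrix, built from regressors projected on both sides, has the form found in that literature.

This paper simplifies the argument in three ways. First, the starting value is separated from the delicate part of the calculation. Its influence is governed by the Jacobian of the iteration, for which a first order approximation is enough. Higher precision is needed at a single point, the true parameter. Second, at that point an exact identity takes the place of the expansions. It leaves three remainders, each bounded in a line. Third, all that we need to know about the spectrum of the noise comes from splitting its square into diagonal and off-diagonal parts. The outside tools are textbook ones: the law of large numbers, Lindeberg's theorem, Weyl's inequality, and the implicit function and Banach fixed point theorems.

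Several ingredients are borrowed. The contraction argument and the extrapolation in corollary \ref{cor:two} are ideas of \citet{Sassi2023}. Lemma \ref{lem:eig} is the simplest case of the bound of \citet{DK1970}. Writing a perturbed eigenvector as the original one plus an orthogonal correction is classical \citep{Stewart1973}, and \citet{Vu2020} use this device to obtain an expansion of the truncated singular value decomposition that is closely related to our identity \eqref{eq:identity}.

Section \ref{sec:model} defines the estimator and section \ref{sec:asym} states the results. Section \ref{sec:const} explains where and why they differ from the original ones. The proofs are collected in section \ref{sec:proofs}.

\section{The model and the iteration}\label{sec:model}

For $i\ne j$ in $\{1,\dots,N\}$, let
\[
Y_{ij}=X_{ij}'\mu_0+\delta U_iU_j+V_{ij},\qquad X_{ij}=\phi(\xi_i,\xi_j,W_{ij})\in\mathbb R^L,\qquad \delta\in\{-1,1\},
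\]
where $\phi$ is symmetric in its first two arguments, $W_{ij}=W_{ji}$ and $V_{ij}=V_{ji}$. The conditions of \citet{Sassi2023} are maintained throughout:
\begin{enumerate}
\item The families $(\xi_i)$, $(W_{ij})_{i<j}$, $(U_i)$ and $(V_{ij})_{i<j}$ are each i.i.d., and are mutually independent.
\item $X_{12}$ has four finite moments and $\E(X_{12}X_{12}')$ is invertible.
\item $\E U_1^4<\infty$, $\Var(U_1)>0$, $\E V_{12}=0$ and $\sigma^2:=\E V_{12}^2<\infty$.
\end{enumerate}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_F$ for the norm of the inner product $\ip ST=\operatorname{tr}(S'T)$. The diagonal part of $S$ is $\dg(S)$, the vector of ones is $\iota$, and ``w.h.p.'' stands for ``with probability tending to one''.

Let $\bY$, $\bX_l$ and $\bV$ be the symmetric matrices with zero diagonal and off-diagonal entries $Y_{ij}/N$, $X_{ij,l}/N$ and $V_{ij}/N$. \emph{Note the division by $N$}, which does not affect the estimator. Put $\bX(\mu)=\sum_l\mu_l\bX_l$ and $M(\mu)=\bY-\bX(\mu)$. Let $\lambda(\mu)$ be an eigenvalue of $M(\mu)$ of largest modulus, with unit eigenvector $\nu(\mu)$. The least eigenvalues criterion is
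\begin{equation}\label{eq:crit}
\ell_N(\mu)=\|M(\mu)\|_F^2-\lambda(\mu)^2=\min_{|v|=1}\|M(\mu)(I-vv')\|_F^2 .
\end{equation}
For a fixed $\tau\in\{0,1\}$, define
\[
\ip ST_\mu=\ip ST-\nu(\mu)'\big(ST-\tau\dg(ST)\big)\nu(\mu)
\]
and the iteration map
\begin{equation}\label{eq:f}
f_N(\mu)=H_N(\mu)^{-1}\big(\ip{\bX_l}{\bY}_\mu\big)_{l\le L},\qquad
H_N(\mu)=\big(\ip{\bX_l}{\bX_k}_\mu\big)_{l,k\le L}.
\end{equation}
The choice $\tau=1$ gives exactly the map of \citet{Sassi2023}, whose sums over $\nu_i\nu_j$ exclude $i=j$. The choice $\tau=0$ gives the least squares step for \eqref{eq:crit} with $v$ held at $\nu(\mu)$. One proof covers both.

\section{The limit law of the estimator}\label{sec:asym}

Let $m_k=\E U_1^k$, $\rho=m_1^2/m_2\in[0,1)$, $a=\E X_{12}$, $A=\E(X_{12}X_{12}')$ and $B=\E(X_{12}X_{23}')$. Define
\begin{gather*}
H=A-\rho B,\qquad J=\rho B-\rho^2aa',\qquad K=H^{-1}J,\\
\Omega=H-J=A-2\rho B+\rho^2aa',\qquad
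b_\tau=\delta\,\frac{(2+\tau)m_1m_3-\rho m_4}{m_2}\,a .
\end{gather*}

\begin{proposition}\label{prop:K}
$H$ and $\Omega$ are positive definite. The eigenvalues of $K$ lie in $[0,\rho]$, and the largest one is the operator norm $\|K\|_H$ induced by $|x|_H=(x'Hx)^{1/2}$.
\end{proposition}
\begin{proof}See section \ref{pf:K}.\end{proof}

Write $R_N=N(f_N(\mu_0)-\mu_0)$. The main result is the following.

\begin{theorem}\label{thm}
Let $\tilde\mu$ be any estimator with $\tilde\mu-\mu_0=O_p(N^{-1/2})$.
\begin{enumerate}[(i)]
\item We have $R_N\to_d H^{-1}\cN(b_\tau,2\sigma^2\Omega)$ and
\begin{equation}\label{eq:step}
f_N(\tilde\mu)-\mu_0=\big(K+O_p(N^{-1/2})\big)(\tilde\mu-\mu_0)+R_N/N .
\end{equation}
\item If $m_1=0$, then $N(f_N(\tilde\mu)-\mu_0)\to_d\cN(0,2\sigma^2A^{-1})$.
\item W.h.p., the iterates of $f_N$ started at $\tilde\mu$ converge to a fixed point $\hat\mu^*$, and
\[
N(\hat\mu^*-\mu_0)=(I-K)^{-1}R_N+O_p(N^{-1/2})\to_d\cN\big(\Omega^{-1}b_\tau,\,2\sigma^2\Omega^{-1}\big).
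\]
For this part it suffices that $\tilde\mu$ be consistent.
\item If $\tau=0$, then w.h.p.\ $\hat\mu^*$ is the unique minimizer of $\ell_N$ over $\mathbb R^L$.
\end{enumerate}
\end{theorem}
\begin{proof}See section \ref{pf:thm} for (i)--(iii) and section \ref{pf:global} for (iv).\end{proof}

Multiplying \eqref{eq:step} by $\sqrt N$ gives Proposition 1 of \citet{Sassi2023}. Multiplying it by $N$, for an $N$-consistent $\tilde\mu$, gives the expansion in his Proposition 4. Part (ii) is his Proposition 2: with centered effects, one step attains the limit law that least squares has when there are no effects at all. Parts (iii) and (iv) are his Corollary 3, with the corrections described in section \ref{sec:const}.

Parts (i)--(iii) come from two facts about $f_N$. The first concerns its Jacobian $\nabla f_N$. Given a deterministic sequence $\eta=\eta_N\to0$ with $\eta\ge N^{-1/2}$, let $\cB=\{\mu:|\mu-\mu_0|_H\le\eta\}$.

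\begin{proposition}\label{prop:jac}
W.h.p., $f_N$ is well defined and smooth on $\cB$. Moreover $\sup_{\cB}\|\nabla f_N-K\|=O_p(\eta)$. If $m_1=0$, then $K=0$ and the supremum is $O_p(\eta^2)$.
\end{proposition}
\begin{proof}See section \ref{pf:jac}.\end{proof}

The second concerns its value at $\mu_0$. Let $U=(U_1,\dots,U_N)'$, $u=U/|U|$ and $Q=I-uu'$.

\begin{proposition}\label{prop:val}
$HR_N=\big(N\ip{Q\bX_lQ}{\bV}\big)_{l\le L}+b_\tau+o_p(1)\to_d\cN(b_\tau,2\sigma^2\Omega)$.
\end{proposition}
\begin{proof}See section \ref{pf:val}.\end{proof}

\subsection*{A two step version}

\citet{Sassi2023} also replaces the infinite iteration by two extrapolated steps. The validity of this shortcut (his Proposition 5 and Corollary 4) needs no further expansion.

\begin{corollary}\label{cor:two}
Let $\tilde\mu$ be $\sqrt N$-consistent. Form $\hat K$ from $K$ by replacing $a,A,B$ with $\sqrt N$-consistent sample averages and $\rho$ with $(\iota'\nu(\tilde\mu))^2/N$. Let $g_N(\mu)=\mu+(I-\hat K)^{-1}(f_N(\mu)-\mu)$. Then $\hat K-K=O_p(N^{-1/2})$ and $g_N(g_N(\tilde\mu))-\hat\mu^*=O_p(N^{-3/2})$.
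\end{corollary}
\begin{proof}See section \ref{pf:thm}.\end{proof}

\section{The bias and the covariance matrix}\label{sec:const}

Proposition 4 and Corollary 3 of \citet{Sassi2023} are stated with
\[
2\delta\frac{m_1m_3}{m_2}\,a\ \text{ in place of } b_1,\qquad
2\Omega+8\rho^2aa'\ \text{ in place of } 2\Omega .
\]
The two versions coincide if $m_1=0$ or $a=0$. They also give the same law for the slope coordinates of $\hat\mu^*$, which are that paper's object of interest, whenever the regression has an intercept. Indeed, if $X_{ij,1}=1$, then $Ae_1=Be_1=a$ and $a_1=1$, so that $\Omega^{-1}a=(1-\rho)^{-2}e_1$. Multiples of $a$ and $aa'$ then affect only the first coordinate of $\hat\mu^*$. In particular, the slopes have no asymptotic bias.

For the full vector, the original constants are incorrect in general. Take $X_{ij}=1$, $\delta=\sigma=1$ and $U_i\sim\cN(1,1)$, so that $(m_1,\dots,m_4)=(1,2,4,10)$ and $\Omega=1/4$. The limit in theorem \ref{thm}(iii) is $\cN(14,8)$ for $\tau=1$, whereas the original formula gives $\cN(16,40)$. The difference can be traced to the proof of the original Proposition 4. Its expansion of the dominant eigenvalue omits the term $U'VU/U'U$ (in that paper's notation), which is of order one. This reverses a sign and produces the extra $8\rho^2aa'$. The diagonal of that paper's matrix $V$ also contributes to the bias.

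In the same example the limit for $\tau=0$ is $\cN(6,8)$. By part (iv), the fixed point for $\tau=1$ therefore cannot be w.h.p.\ the minimizer of \eqref{eq:crit}, contrary to the original statement. By proposition \ref{prop:val}, $N$ times the difference between the two tends in probability to $\Omega^{-1}(b_1-b_0)$. With an intercept, their slopes thus agree up to $o_p(1/N)$.

\begin{thebibliography}{99}
\bibitem[Bai(2009)]{Bai2009} J. Bai. Panel data models with interactive fixed effects. \emph{Econometrica}, 77:1229--1279, 2009.
\bibitem[Davis and Kahan(1970)]{DK1970} C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. \emph{SIAM Journal on Numerical Analysis}, 7:1--46, 1970.
\bibitem[F\"uredi and Koml\'os(1981)]{Furedi1981} Z. F\"uredi and J. Koml\'os. The eigenvalues of random symmetric matrices. \emph{Combinatorica}, 1:233--241, 1981.
\bibitem[Hoeffding(1948)]{Hoeffding1948} W. Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics}, 19:293--325, 1948.
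\bibitem[Jiang et~al.(2021)]{Jiang2021} B. Jiang, Y. Yang, J. Gao and C. Hsiao. Recursive estimation in large panel data models: Theory and practice. \emph{Journal of Econometrics}, 224:439--465, 2021.
\bibitem[Moon and Weidner(2015)]{MW2015} H. R. Moon and M. Weidner. Linear regression for panel with unknown number of factors as interactive fixed effects. \emph{Econometrica}, 83:1543--1579, 2015.
\bibitem[Moon and Weidner(2017)]{MW2017} H. R. Moon and M. Weidner. Dynamic linear panel regression models with interactive fixed effects. \emph{Econometric Theory}, 33:158--195, 2017.
\bibitem[Moon and Weidner(2018)]{MW2018} H. R. Moon and M. Weidner. Nuclear norm regularized estimation of panel regression models. arXiv:1810.10987, 2018.
\bibitem[Sbai Sassi(2023)]{Sassi2023} Y. Sbai Sassi. The ordinary least eigenvalues. arXiv:2304.12554, 2023.
\bibitem[Sbai Sassi(2024)]{Sassi2024} Y. Sbai Sassi. A linear regression model for non-oriented dyadic data with interactive individual effects. Working paper, January 2024.
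\bibitem[Stewart(1973)]{Stewart1973} G. W. Stewart. Error and perturbation bounds for subspaces associated with certain eigenvalue problems. \emph{SIAM Review}, 15:727--764, 1973.
\bibitem[Vu et~al.(2020)]{Vu2020} T. Vu, E. Chunikhina and R. Raich. Perturbation expansions and error bounds for the truncated singular value decomposition. arXiv:2009.07542, 2020.
\end{thebibliography}

\section{Proofs and auxiliary results}\label{sec:proofs}

Put $\eps=N^{-1/2}$ and $z=\eps(U-m_1\iota)$. At the true parameter the residual matrix is
\[
M_0:=M(\mu_0)=\theta uu'+E,\qquad \theta=\delta|U|^2/N,\qquad E=\bV-\delta D,\qquad D=\operatorname{diag}(U_i^2/N).
\]
Stochastic orders of matrices refer to the spectral norm.

\subsection{On the moments and the dominant eigenvalue}

\begin{lemma}\label{lem:mom}
For all $l,k\le L$:
\begin{enumerate}[(a)]
\item Up to errors $O_p(\eps)$, we have $\theta=\delta m_2$, $\ip{\bX_l}{\bX_k}=A_{lk}$, $u'\bX_l\bX_ku=\rho B_{lk}$ and $u'\bX_lu=\rho a_l$.
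\item $Nu'Du\to_p m_4/m_2$. Both $Nu'\bX_lDu$ and $\delta Nu'\dg(\bX_lM_0)u$ tend in probability to $m_1m_3a_l/m_2$.
\item $\dg(\bX_l\bX_k)$, $\dg(\bX_lM_0)$ and $\bX_lz$ are $O_p(\eps)$, while $\dg(\bX_lM_0)u$, $z'\bX_lz$ and $D\bX_l$ are $O_p(\eps^2)$. Also $D=o_p(\eps)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the average, over ordered $q$-tuples of distinct agents, of a fixed function of the variables attached to those agents and their pairs. Disjoint tuples give independent terms, and only a fraction $O(1/N)$ of the pairs of tuples overlap. Hence the average is within $O_p(\eps)$ of its mean if the function is square integrable. By truncation, it converges to its mean in $L^1$ if the function is integrable.

For (a), apply this to the square integrable functions $U_1^2$, $X_{12,l}X_{12,k}$, $U_1X_{12,l}X_{23,k}U_3$ and $U_1X_{12,l}U_2$. The terms of $u'\bX_l\bX_ku$ with a repeated agent add up to $N^{-2}|U|^{-2}\sum_{i\ne j}U_i^2X_{ij,l}X_{ij,k}=O_p(1/N)$. For (b), apply it to the integrable functions $U_1^4$, $U_1X_{12,l}U_2^3$ and $U_1^2X_{12,l}(\delta U_1U_2+V_{12})$.

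For (c), each of $(\bX_l\bX_k)_{ii}$, $(\bX_lM_0)_{ii}$ and $U_i(\bX_lM_0)_{ii}$ is $N^{-2}$ times a sum of $N-1$ terms bounded in $L^2$. Its second moment is thus $O(N^{-2})$. Summing over $i$, and using $1/|U|=O_p(\eps)$, gives the three bounds on diagonal parts. The entries of $z$ are centered, mutually independent and independent of $\bX_l$, which has zero diagonal. So $\E|\bX_lz|^2=O(N^{-1})$ and $\E(z'\bX_lz)^2=O(N^{-2})$. Next, $\E\|D\bX_l\|_F^2\le m_4A_{ll}/N^2$. Finally, $\mathbb P(\|D\|>t\eps)\le N\,\mathbb P(U_1^4>t^2N)\to0$ for every $t>0$.
\end{proof}

\begin{lemma}\label{lem:noise}
Let the matrices $S,T$ (of conformable sizes) and the vector $w$ be functions of the regressors and of $U$.
\begin{enumerate}[(a)]
\item $\ip T\bV=O_p(\eps^2)\|T\|_F$ and $\|S'\bV T\|_F=O_p(\eps^2)\|S\|_F\|T\|_F$.
\item $\|\bV\|=o_p(1)$. If $w'u=0$, then $w'\bV^2u=o_p(\eps^2)|w|$.
\end{enumerate}
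\end{lemma}

\begin{proof}
Condition on the regressors and on $U$. Then
$\E\ip T\bV^2=\sigma^2N^{-2}\sum_{i<j}(T_{ij}+T_{ji})^2\le2\sigma^2N^{-2}\|T\|_F^2$.
Applying this bound to each entry of $S'\bV T$ and summing completes (a).

For (b), write $\bV^2=\sigma^2I/N+\Lambda+\Gamma$, where $\Lambda$ is diagonal and $\Gamma$ has zero diagonal. Since $N\Lambda_{ii}=N^{-1}\sum_{k\ne i}V_{ik}^2-\sigma^2$, the law of large numbers in $L^1$ gives $\E|\Lambda_{ii}|=\alpha_N/N$ with $\alpha_N\to0$. The products $V_{ik}V_{kj}$ along distinct two-edge paths are centered and uncorrelated. So the $\Gamma_{ij}$, $i<j$, are centered and uncorrelated, with variances at most $\sigma^4/N^3$. Therefore
\[
\E\|\bV\|^2\le\frac{\sigma^2}N+\sum_i\E|\Lambda_{ii}|+\E\|\Gamma\|_F\le\frac{\sigma^2}N+\alpha_N+\sigma^2\eps\to0 .
\]
Likewise $\E|w'\Lambda u|\le\alpha_N|w|/N$ and $\E(w'\Gamma u)^2\le2\sigma^4|w|^2/N^3$, which proves the last claim.
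\end{proof}

Taking $S=I$ in (a), and recalling that $D=o_p(\eps)$, we obtain for every such $T$
\begin{equation}\label{eq:E}
\|E\|=o_p(1),\qquad \|\bV T\|_F+\|ET\|_F=O_p(\eps)\|T\|_F .
\end{equation}

\begin{lemma}\label{lem:eig}
Choose the sign of $\nu$ so that $c:=\nu'u\ge0$. W.h.p., $\lambda$ and $\nu$ are smooth on $\cB$. Uniformly on $\cB$, we have $\lambda=\theta+O_p(\eta)$ and $\nu=u+O_p(\eta)$, and the other eigenvalues of $M(\mu)$ are $o_p(1)$.
\end{lemma}

\begin{proof}
Write $M(\mu)=\theta uu'+F$ with $F=E-\bX(\mu-\mu_0)$. By \eqref{eq:E}, $\|F\|=o_p(1)$ and $|Fu|=O_p(\eta)$ uniformly on $\cB$. By Weyl's inequality, one eigenvalue is within $\|F\|$ of $\theta$ and the others are within $\|F\|$ of zero. When $\|F\|<|\theta|/2$, the former is $\lambda$ and is simple. Expanding $u$ in an eigenbasis of $M(\mu)$ then gives
\[
|Fu|^2=|(M(\mu)-\theta I)u|^2\ge(\lambda-\theta)^2c^2+\tfrac14\theta^2(1-c^2).
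\]
Since $|\nu-u|^2\le2(1-c^2)$, both rates follow. As $\lambda$ is simple and $c>0$, the implicit function theorem gives smoothness.
\end{proof}

\subsection{Proof of proposition \ref{prop:K}}\label{pf:K}

Let $\psi(\xi_1)=\E(X_{12}\mid\xi_1)-a$. In the decomposition $X_{12}=a+\psi(\xi_1)+\psi(\xi_2)+\zeta$ of \citet{Hoeffding1948}, the three random terms are centered and uncorrelated. With $C_1=\Var\psi(\xi_1)$ and $C_2=\Var\zeta$, we have $A=aa'+2C_1+C_2$ and $B=aa'+C_1$. Hence
\[
H=(1-\rho)aa'+(2-\rho)C_1+C_2,\qquad J=\rho\big((1-\rho)aa'+C_1\big).
\]
Thus $H\succeq(1-\rho)A\succ0$, $0\preceq J\preceq\rho H$ and $\Omega\succeq(1-\rho)H$. The claims about $K$ follow because it is self-adjoint for the inner product $x'Hy$, with quadratic form $x'Jx$. \qed

\subsection{Proof of proposition \ref{prop:jac}}\label{pf:jac}

All orders are uniform on $\cB$. Substituting $\bY=\bX(\mu_0)+M_0$ in \eqref{eq:f} gives
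\begin{equation}\label{eq:s}
f_N(\mu)-\mu_0=H_N^{-1}s,\qquad s_l=\ip{\bX_l}{M_0}-\nu'S_l\nu,\qquad (H_N)_{lk}=\ip{\bX_l}{\bX_k}-\nu'T_{lk}\nu .
\end{equation}
Here only $\nu$ depends on $\mu$, and by lemma \ref{lem:mom}(c) and \eqref{eq:E},
\begin{align*}
S_l&:=\bX_lM_0-\tau\dg(\bX_lM_0)=\theta\bX_luu'+O_p(\eps),\\
T_{lk}&:=\bX_l\bX_k-\tau\dg(\bX_l\bX_k)=\bX_l\bX_k+O_p(\eps).
\end{align*}
Replacing $\nu$ by $u$ costs $O_p(\eta)$. So $H_N=H+O_p(\eta)$, which is invertible w.h.p., and $s_l=\ip{\bX_l}{\bV}+O_p(\eta)=O_p(\eta)$. In particular, $f_N$ is smooth on $\cB$ w.h.p.

Let a dot denote $\partial/\partial\mu_k$. Differentiating $|\nu|=1$ and $M\nu=\lambda\nu$ gives $\nu'\dot\nu=0$ and
\begin{equation}\label{eq:dnu}
(\lambda I-M)\dot\nu=-(I-\nu\nu')\bX_k\nu=-Q\bX_ku+O_p(\eta).
\end{equation}
Since $M$ is $o_p(1)$ on $\nu^\perp$, we get $\dot\nu=O_p(|\bX_ku|+\eta)=O_p(1)$, and so $u'\dot\nu=(u-\nu)'\dot\nu=O_p(\eta)$. Both $S_l$ and $\bX_lM$ equal $\theta\bX_luu'+O_p(\eta)$, so $S_l\dot\nu$ and $\bX_lM\dot\nu$ are $O_p(\eta)$. Multiplying \eqref{eq:dnu} by $u'\bX_l$ now yields $\theta u'\bX_l\dot\nu=-u'\bX_lQ\bX_ku+O_p(\eta)$. By lemma \ref{lem:mom}(a),
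\[
\dot s_l=-\dot\nu'S_l\nu-\nu'S_l\dot\nu=u'\bX_lQ\bX_ku+O_p(\eta)=J_{lk}+O_p(\eta).
\]
Also $\dot H_N=O_p(|\dot\nu|)$. Therefore $\dot f_N=H_N^{-1}(\dot s-\dot H_NH_N^{-1}s)$ is the $k$th column of $H^{-1}J$, up to $O_p(\eta)$.

If $m_1=0$, then $K=0$ and $u=z/|z|$, so $\bX_lu=O_p(\eps)$ for all $l$. Each of $S_l$, $\dot\nu$, $\dot H_N$ and $s$ is then $O_p(\eta)$. The exact formulas for $\dot s_l$ and $\dot f_N$ show that both are $O_p(\eta^2)$. \qed

\subsection{Proof of proposition \ref{prop:val}}\label{pf:val}

Everything is evaluated at $\mu_0$, so we may take $\eta=\eps$. As $H_NR_N=Ns$ and $H_N\to_pH$, it suffices to prove the claim with $Ns$ in place of $HR_N$. Fix $l$ and write $\bX=\bX_l$. By \eqref{eq:s} and $M_0\nu=\lambda\nu$,
\begin{equation}\label{eq:s0}
s_l=\ip{\bX}{M_0-\lambda\nu\nu'}+\tau\,\nu'\dg(\bX M_0)\nu .
\end{equation}

\medskip\noindent\textbf{Step 1: an exact identity.}
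Write $\nu=c(u+r)$ with $r\perp u$. By lemma \ref{lem:eig}, $r=O_p(\eps)$. Let $\Pi=I-(u+r)u'=Q-ru'$. The symmetric matrix $M_0-\lambda\nu\nu'$ annihilates $u+r$, so it is unchanged when multiplied by $\Pi'$ on the left and by $\Pi$ on the right. This operation removes the term $\theta uu'$, because $\Pi'u=0$. With $p=\Pi'\nu=c(r-|r|^2u)$, we obtain
\begin{equation}\label{eq:identity}
M_0-\lambda\nu\nu'=\Pi'E\Pi-\lambda pp' .
\end{equation}
Taking the inner product with $\bX$ and setting $w=Q\bX u$,
\begin{equation}\label{eq:three}
\ip{\bX}{M_0-\lambda\nu\nu'}=\ip{Q\bX Q}{E}+(u'\bX u)\,r'Er-\lambda\,p'\bX p-2\,w'Er .
\end{equation}

\medskip\noindent\textbf{Step 2: the three remainders.}
Apply $Q$ to $\lambda(u+r)=M_0(u+r)$. Since $Er$, $Du$ and $u'\bV u$ are all $o_p(\eps)$,
\[
\lambda r=QE(u+r)=\bV u+o_p(\eps).
\]
Recall that $\lambda\to_p\delta m_2\neq0$. By lemma \ref{lem:noise} and \eqref{eq:E}, the last three terms of \eqref{eq:three} are $o_p(\eps^2)$:
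\begin{enumerate}
\item $|r'Er|\le\|E\|\,|r|^2=o_p(\eps^2)$.
\item $\bX\bV u=O_p(\eps^2)$, so $\bX r$ and $\bX p$ are $o_p(\eps)$, while $p=O_p(\eps)$.
\item $\lambda w'Er=(\bV w+o_p(\eps))'(\bV u+o_p(\eps))=w'\bV^2u+o_p(\eps^2)=o_p(\eps^2)$, because $w\perp u$.
\end{enumerate}

\medskip\noindent\textbf{Step 3: the bias.}
By lemma \ref{lem:mom}(c), replacing $\nu$ by $u$ in the last term of \eqref{eq:s0} costs $O_p(\eps^3)$. Since $\bX$ has zero diagonal, $\ip{Q\bX Q}{D}=-2u'\bX Du+(u'\bX u)(u'Du)$. Hence
\[
Ns_l=N\ip{Q\bX Q}{\bV}+\Big[2\delta Nu'\bX Du-\delta(u'\bX u)\,Nu'Du+\tau Nu'\dg(\bX M_0)u\Big]+o_p(1).
\]
By lemma \ref{lem:mom}(a) and (b), the bracket tends in probability to the $l$th entry of $b_\tau$.

\medskip\noindent\textbf{Step 4: normality.}
Fix $t\in\mathbb R^L\setminus\{0\}$ and let $Z=Q\bX(t)Q$, so that $N\ip Z\bV=2\sum_{i<j}Z_{ij}V_{ij}$. By lemma \ref{lem:mom}(a),
\[
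\|Z\|_F^2=\|\bX(t)\|_F^2-2|\bX(t)u|^2+(u'\bX(t)u)^2\to_p t'\Omega t .
\]
We can write $Z=\bX(t)+uy'+yu'$ with $y=O_p(1)$, and $\max_iu_i^2=\|D\|/|\theta|=o_p(1)$. The entries of $\bX(t)$ are uniformly $o_p(1)$, since the sum of their fourth powers has mean $O(N^{-2})$. Thus $\max_{i,j}|Z_{ij}|$ and $\sum_iZ_{ii}^2$ are $o_p(1)$, and $4\sum_{i<j}Z_{ij}^2\to_p2t'\Omega t$.

Given the regressors and $U$, the variable $N\ip Z\bV$ is therefore a weighted sum of i.i.d.\ centered variables of variance $\sigma^2$, with vanishing largest weight. Lindeberg's theorem, applied along subsequences on which the limits above hold almost surely, gives $N\ip Z\bV\to_d\cN(0,2\sigma^2t'\Omega t)$. As $t$ is arbitrary, the proposition follows. \qed

\subsection{Proof of theorem \ref{thm}(i)--(iii) and corollary \ref{cor:two}}\label{pf:thm}

Two $\sqrt N$-consistent estimators $\mu$ and $\bar\mu$ lie in the ball $\cB$ of radius $C\eps$ with probability arbitrarily close to one when $C$ is large. Integrating the Jacobian along the segment between them, proposition \ref{prop:jac} gives
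\begin{equation}\label{eq:lip}
f_N(\mu)-f_N(\bar\mu)=(K+O_p(\eps))(\mu-\bar\mu).
\end{equation}
Taking $\mu=\tilde\mu$ and $\bar\mu=\mu_0$, and using proposition \ref{prop:val}, proves (i). If $m_1=0$, the matrix in \eqref{eq:lip} is $O_p(\eps^2)$, so $N(f_N(\tilde\mu)-\mu_0)=R_N+O_p(\eps)$. In that case $H=\Omega=A$ and $b_\tau=0$, which proves (ii).

For (iii), let $\eta\to0$ slowly enough that $\tilde\mu\in\cB$ w.h.p., and fix $\kappa\in(\|K\|_H,1)$. By propositions \ref{prop:jac} and \ref{prop:val}, w.h.p.
\[
\sup_{\cB}\|\nabla f_N\|_H\le\kappa\qquad\text{and}\qquad|f_N(\mu_0)-\mu_0|_H=|R_N|_H/N\le(1-\kappa)\eta .
\]
Then $f_N$ is a contraction of $\cB$ into itself. By Banach's theorem, the iterates converge to its unique fixed point $\hat\mu^*$ in $\cB$, and $(1-\kappa)|\hat\mu^*-\mu_0|_H\le|R_N|_H/N=O_p(1/N)$. Applying \eqref{eq:step} to $\hat\mu^*$ gives $(I-K)N(\hat\mu^*-\mu_0)=R_N+O_p(\eps)$. The limit law follows from $(I-K)^{-1}H^{-1}=\Omega^{-1}$.

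For the corollary, lemma \ref{lem:eig} gives $\eps\iota'\nu(\tilde\mu)=\eps\iota'u+O_p(\eps)=m_1/\sqrt{m_2}+O_p(\eps)$. Since $K$ is smooth in $(a,A,B,\rho)$, we get $\hat K-K=O_p(\eps)$. For any $\sqrt N$-consistent $\mu$, \eqref{eq:lip} then yields
\[
g_N(\mu)-\hat\mu^*=(I-\hat K)^{-1}\big[f_N(\mu)-f_N(\hat\mu^*)-\hat K(\mu-\hat\mu^*)\big]=O_p(\eps)\,|\mu-\hat\mu^*| .
\]
Apply this twice. \qed

\subsection{Proof of theorem \ref{thm}(iv)}\label{pf:global}

Let $\tau=0$. By \eqref{eq:crit}, a minimizer $\hat\mu$ of $\ell_N$ also minimizes the quadratic function $\mu\mapsto\|M(\mu)(I-vv')\|_F^2$ with $v=\nu(\hat\mu)$. If $\hat\mu\in\cB$, the normal equations read $f_N(\hat\mu)=\hat\mu$, so that $\hat\mu=\hat\mu^*$. Since $\eta$ may tend to zero as slowly as we wish, it remains to show that minimizers exist and are consistent.

\medskip\noindent\textbf{Step 1: existence and a crude bound.}
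The eigenvalues of $M(\mu)$ sum to zero. By Cauchy--Schwarz, $\lambda(\mu)^2\le(N-1)\ell_N(\mu)$, that is, $\|M(\mu)\|_F^2\le N\ell_N(\mu)$. By lemma \ref{lem:mom}(a), there is $c_0>0$ such that w.h.p.\ $\|\bX(h)\|_F\ge c_0|h|$ for all $h$. So $\ell_N$ is coercive and has a nonempty compact set of minimizers. Let $\hat\mu=\mu_0+h$ be one farthest from $\mu_0$. Taking $v=u$ in \eqref{eq:crit},
\begin{equation}\label{eq:basic}
\ell_N(\hat\mu)\le\ell_N(\mu_0)\le\|E\|_F^2=O_p(1).
\end{equation}
Hence $c_0|h|\le\|M_0\|_F+\|M(\hat\mu)\|_F=O_p(\sqrt N)$, that is, $\eps|h|=O_p(1)$.

\medskip\noindent\textbf{Step 2: the fitted matrix is consistent.}
This is the usual least squares comparison, as in \citet{Bai2009}. Evaluate $M,\lambda,\nu$ at $\hat\mu$, and put $G=\lambda\nu\nu'$ and $\Delta=\theta uu'-\bX(h)-G$. Then $\ell_N(\hat\mu)=\|\Delta+E\|_F^2$, so \eqref{eq:basic} gives $\|\Delta\|_F^2\le2|\ip\Delta E|$. We have $u'Eu=o_p(1)$ and $\ip{\bX(h)}{E}=\sum_lh_l\ip{\bX_l}{\bV}=O_p(\eps^2|h|)=o_p(1)$. Lemmas \ref{lem:mom}(c) and \ref{lem:noise}(a) give $E\bX_l=O_p(\eps)$ and $\bX_kE\bX_l=O_p(\eps^2)$. Since $M=M_0-\bX(h)$,
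\[
\ip GE^2=(\nu'E\nu)(\nu'MEM\nu)\le\|E\|\cdot O_p\big(1+\eps|h|+\eps^2|h|^2\big)=o_p(1).
\]
Thus $\|\Delta\|_F=o_p(1)$.

\medskip\noindent\textbf{Step 3: separating the regressors from the effects.}
We have $z=O_p(1)$ and $\gamma:=u'z\to_p\Var(U_1)/\sqrt{m_2}>0$. From $G=\theta uu'-\bX(h)-\Delta$ and lemma \ref{lem:mom}(c),
\[
Gz=\theta\gamma u+O_p(\eps|h|)+o_p(1),\qquad z'Gz=\theta\gamma^2+o_p(1).
\]
Since $G$ is symmetric of rank one, $G=(Gz)(Gz)'/z'Gz$. As $\eps|h|=O_p(1)$, it follows that $\|G-\theta uu'\|_F=O_p(\eps|h|)+o_p(1)$. Therefore
\[
c_0|h|\le\|\bX(h)\|_F\le\|G-\theta uu'\|_F+\|\Delta\|_F=O_p(\eps)|h|+o_p(1),
\]
and $h=o_p(1)$. \qed

\end{document}
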